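# Basis Pursuit with Heavy-Tailed Features: Polynomial Rates of Benign Overfitting in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the prediction error of the minimum $\ell_1$-norm interpolator, or basis pursuit (BP), on noisy data whose features have power-law tails. With $n$ samples of $d$ Gaussian features this error decays only as $1/\log(d/n)$, and simulations have suggested that the same rate holds for heavy tails. We show that it fails for every tail index $a>4$ once $d$ exceeds $n^{a/2}$ by a polylogarithmic factor. Beyond this point BP stores the noise of each sample in that sample's largest feature and soft-thresholds the signal. We give the resulting error with exact constants. For a $k$-sparse signal it falls to order $\sqrt{k/n}$ as $d$ grows, and then rises again. We also prove that, with Gaussian noise and Gaussian relevant features, no choice of the irrelevant features gives BP a squared coefficient error of smaller order than $\sqrt{k/n}$.

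## I. Introduction

Suppose that $n$ responses follow the linear model
$$y=Xw^*+\xi,$$
where $X$ is an $n\times d$ matrix of features, $d\gg n$, the vector $w^*$ has at most $k$ non-zero entries, and $\xi$ is noise of level $\sigma$. Basis pursuit fits the responses exactly:
$$\hat w\in\arg\min\{\|w\|_1: Xw=y\}.\tag{1}$$
It is the standard example of a method that interpolates noise while favoring sparse solutions. Its error is well understood for isotropic Gaussian features. Lower bounds in [1], [2] show that sparse interpolators converge at best logarithmically. Wang, Donhauser and Yang [3] proved that the error of BP is asymptotic to $\sigma^2/\log(d/n)$, and Kur and Pathak [4] found the next term.

For heavy-tailed features, the upper bounds known to us are of constant order $\sigma^2$ [5], [6]. Simulations with log-normal and Rademacher features led the authors of [3] to suggest that their rate holds more generally. Su, Li and Liu [7] concluded from simulations that included Student-$t$ features that the logarithmic decay comes from the $\ell_1$ geometry and is independent of the tails. In this paper we show that the tails do change the rate, and we compute the new one. To our knowledge it is the first polynomial rate for BP on noisy data with i.i.d. features.

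Like Barzilai and Shamir [8], we find that the Gaussian theory of BP is not universal. Their example has exponentially many features and a diverging error. Here the dimension is polynomial and the error is far smaller than in the Gaussian case. Our result also differs from that of Donhauser et al. [9], who obtain polynomial rates by replacing $\ell_1$ with $\ell_p$, $p>1$.

The mechanism is related to the spiky-smooth interpolators of [10], [11]. It is also related to appending a multiple of the identity matrix to $X$ [12], which turns (1) into $\ell_1$-penalized least absolute deviations regression [13]. A wide heavy-tailed matrix contains a noisy diagonal block of its own. However, the noise in that block moves the optimal value of (1) by as much as the effect we need to measure. We handle this by correcting the natural dual vector once and comparing interpolators to second order.

We prove three results. First, we give an explicit approximation to $\hat w$ and the exact asymptotics of its error. Second, we show that the range of $d$ covered by this approximation is, for fixed $w^*\neq0$, the whole range of polynomial decay. Third, we find the best dimension and show that the rate $\sqrt{k/n}$ attained there cannot be improved by any design of the irrelevant features.

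Section II defines the model. Section III gives the asymptotic error and its two phase transitions. Section IV treats the optimal dimension and the lower bound. The proofs are in the appendix.

## II. Minimum $\ell_1$-norm interpolation problem

Let $w^*$ be supported in a set $J$ of size $k$, where $1\le k\le n$ and $d\ge2n$. Write $Z$ for the columns of $X$ in $J$ and $A$ for the other columns. We make the following assumptions.

- The entries of $X$ are independent and symmetric, with variance one.
- The entries of $A$ have a common density asymptotic to $\frac a2c^a|x|^{-a-1}$ as $|x|\to\infty$, where $a>4$. The entries of $Z$ have a common law with finite fourth moment.
- The $\xi_i$ are i.i.d. and independent of $X$, with $E\xi_i^2=\sigma^2<\infty$. Their density $f$ is continuous and positive at $0$.

For example, all entries of $X$ may be standardized Student-$t$ variables with $a$ degrees of freedom. The laws are fixed, while $d$, $k$ and $w^*$ may vary as $n\to\infty$.

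We take $\hat w$ to be a solution of (1) with at most $n$ non-zero entries, which always exists. Since the features are isotropic, its excess prediction error is $\|\hat w-w^*\|^2$, where $\|\cdot\|$ is the Euclidean norm.

Define $\Gamma_1=\Gamma(1+1/a)$, $\Gamma_2=\Gamma(1+2/a)$ and
$$H=c\,d^{1/a},\qquad \lambda=\frac{H}{2f(0)\Gamma_1n},\qquad \varepsilon^2=\frac n{H^2}+\frac{kH^2}{n^2}.$$
Let $j(i)$ be the column holding the entry of largest magnitude in row $i$ of $A$. That magnitude, $H_i=|A_{ij(i)}|$, is of order $H$. With $e_j$ the standard basis vectors, define $w^\circ$ by
$$w^\circ_j=\operatorname{sign}(w_j^*)(|w_j^*|-\lambda)_+\quad(j\in J),\qquad w^\circ_{J^c}=\beta^\circ:=\sum_{i=1}^n\frac{\xi_i}{A_{ij(i)}}\,e_{j(i)}.$$

## III. Asymptotic theory

The following proposition identifies the BP solution and its error.

**Proposition 1.** *There is a constant $C_0=C_0(a)$ such that, if $\varepsilon\le(\log n)^{-C_0}$, then $\|\hat w-w^\circ\|=o_P(\varepsilon)$ and*
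$$\|\hat w-w^*\|^2=\sigma^2\Gamma_2\frac n{H^2}+\sum_{j\in J}\min\{(w_j^*)^2,\lambda^2\}+o_P(\varepsilon^2).\tag{2}$$

*Proof:* In the appendix.

The first term in (2) is the cost of storing the noise, and it decreases with $d$. The second is shrinkage bias. It increases with $d$, because larger extreme entries make it cheaper to store part of the signal as well. The hypothesis says that $H$ lies between $\sqrt n$ and $n/\sqrt k$, with polylogarithmic margins. The next proposition covers smaller and larger dimensions.

**Proposition 2.** *The following hold with probability tending to one.*

*(a) If $d$ is at most polynomial in $n$, then for a constant $c_1>0$,*
$$\|\hat w-w^*\|^2\ge \frac{c_1}{\log n+(H^2/n)\log^2n}.$$

*(b) If $H\ge n\log^2n$, then $\hat w_J=0$, and so $\|\hat w-w^*\|\ge\|w^*\|$.*

*Proof:* In the appendix.

Part (a) uses the sparsity of $\hat w$, as do the lower bounds of [1], [2]. Part (b) is akin to the failure of noiseless recovery under weak moments found in [14]. For $d=n^\gamma$ and a fixed $w^*\ne0$, the two propositions give the following picture.

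| Dimension exponent | Error with tail index $a$ | Error with Gaussian features [3] |
|---|---|---|
| $1<\gamma<a/2$ | at least of order $1/\log n$ | order $1/\log n$ |
| $a/2<\gamma\le3a/4$ | order $n^{1-2\gamma/a}$ | order $1/\log n$ |
| $3a/4\le\gamma<a$ | order $n^{2\gamma/a-2}$ | order $1/\log n$ |
| $\gamma>a$ | bounded away from zero | order $1/\log n$ |

The first transition lies beyond $d=n^2$. It therefore does not conflict with simulations at moderate values of $d/n$.

## IV. Optimal number of features

Balancing the two terms of (2) gives the best dimension in the range of Proposition 1.

**Proposition 3.** *Let $k\le n(\log n)^{-5C_0}$, and choose $d$ so that $H^4\sim4\sigma^2f(0)^2\Gamma_1^2\Gamma_2\,n^3/k$. Then*
$$\|\hat w-w^*\|^2\le(1+o_P(1))\,\frac{\sigma\sqrt{\Gamma_2}}{f(0)\Gamma_1}\sqrt{\frac kn},$$
*with equality if $\min_{j\in J}|w_j^*|\ge\lambda$.*

*Proof:* Here $\varepsilon^2$ is of order $\sqrt{k/n}$, so Proposition 1 applies. Each of $\sigma^2\Gamma_2n/H^2$ and $k\lambda^2$ is asymptotic to half of the stated value. $\square$

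For Gaussian noise the value is $\sigma^2\Gamma_1^{-1}\sqrt{2\pi\Gamma_2k/n}$. The next proposition shows that its order is optimal. It places no distributional assumption on $A$.

**Proposition 4.** *Let $Z$ have i.i.d. $N(0,1)$ entries, and let $\xi\sim N(0,\sigma^2I)$ be independent of $Z$. Let $A$ be any matrix of rank $n$, either fixed or independent of $(Z,\xi)$. If $\min_{j\in J}|w_j^*|\ge\frac\sigma4(k/n)^{1/4}$, then*
$$\Pr\Big(\|\hat w-w^*\|^2\ge\frac{\sigma^2}{16}\sqrt{\frac kn}\Big)\ge\frac1{12}-\Big(\frac kn\Big)^{1/4}.$$

*Proof:* In the appendix.

Proposition 3 allows Gaussian $Z$ and $\xi$. Hence $\sigma^2\sqrt{k/n}$ is the best rate for BP over all irrelevant features, and i.i.d. power-law features attain it.

## V. Conclusion

We showed that the logarithmic error of basis pursuit depends on the tails of the features. With power-law tails and enough features, BP overfits benignly at a polynomial rate, and at the right dimension this rate is the best that BP can achieve. We have not determined the exact error for $d$ up to about $n^{a/2}$ or near the second transition, and we have not treated $a\le4$.

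## VI. Appendix

Let $L=\log n$ and $x_-=(-x)_+$. We write $U\lesssim V$ if $U\le L^CV$ with probability tending to one, where $C$ depends only on $a$. By Markov's inequality, such a bound on $E|U|$ implies $|U|\lesssim V$. Random $o(\cdot)$ and $O(\cdot)$ bounds also hold with probability tending to one.

We use three standard inequalities. In the first two, the variables $V_i$ or $V_{ij}$ are independent and symmetric, have variance at most one, and are bounded by $B$.

- **(T1)** Bernstein's inequality: $|\sum_ic_iV_i|\le\sqrt{2t}\|c\|+tB\|c\|_\infty$, except with probability $2e^{-t}$.
- **(T2)** The matrix Bernstein inequality [15, Thm. 1.6]: the $n\times n'$ matrix $(V_{ij})$ has operator norm at most $\sqrt{2t\max(n,n')}+tB$, except with probability $(n+n')e^{-t}$.
- **(T3)** Symmetrization and contraction [16, Lemma 6.3 and Thm. 4.12]: let $x_i$ be independent random vectors, $s_i$ independent uniform signs and $p_i>0$. Let $\phi_i(x_i,\cdot)$ be 1-Lipschitz and vanish at $0$. For $Y_h=\sum_ip_i\phi_i(x_i,\langle x_i,h\rangle)$,
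$$E\sup_h|Y_h-EY_h|\le4\,E\sup_h\Big|\sum_is_ip_i\langle x_i,h\rangle\Big|.$$

Identify a vector $w$ with the pair $\delta=w_J-w_J^*$, $\beta=w_{J^c}$. It interpolates the data exactly when $Z\delta+A\beta=\xi$.

### Proof of Proposition 1

Put $\rho=\sqrt n/H$, $m=n/H$ and $\mu=f(0)\Gamma_1m=1/(2\lambda)$. Since $\varepsilon^2=\rho^2+k/m^2$ and $k\ge1$,
$$\rho\le\varepsilon,\qquad\sqrt k\le m\varepsilon,\qquad\frac1H=\frac{\rho^2}m\le\varepsilon^3,\qquad\varepsilon\ge n^{-1/4},\qquad\sqrt n\le H\le n.\tag{3}$$
In particular $d=O(n^a)$ and $d-k\sim d$. Fix $b\in(2/a,1/2)$ such that $\nu:=2-4b\le1/4$, and set
$$B=n^b\le\sqrt n\,\varepsilon^\nu,\qquad\eta=L^3\rho,\qquad\tau=4L^3\varepsilon.$$
We take $C_0$ so large that $L^C\varepsilon^{\nu/2}\to0$ for each of the finitely many exponents $C$ below.

Multiplying sample $i$ by $\operatorname{sign}(\xi_i)$ changes neither the problem (1), nor $\beta^\circ$, nor the law of $X$ given $\xi$. So assume $\xi_i\ge0$. Then $\Pr(\xi_i\le t)\sim2f(0)t$ as $t\downarrow0$.

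**Step 1: the large entries.** As is usual for heavy-tailed matrices [17], we separate the large entries from the rest. Call an entry of $A$ a *spike* if its magnitude exceeds $B$. Write $A=S+W$, where $S$ holds the spikes and $W$ the other entries.

Call a column *tall* if it has an entry of magnitude above $H/L^2$. Call row $i$ *contested* if $|A_{ij}|\ge(1-\tau)H_i$ for some $j\ne j(i)$. Let
$$p_i=1/H_i,\qquad Q(t)=\sum_ip_i1\{\xi_i\le t\},\qquad I=\{i:\xi_i\le\sqrt\varepsilon\}.$$

**Lemma 1.** *With probability tending to one:*

1. *$H_i\ge H/L$ for all $i$.*
2. *$\sum p_i\sim\Gamma_1m$, $\ \sum p_i^2\sim\Gamma_2\rho^2$, $\ \sum p_i^2\xi_i^2\sim\sigma^2\Gamma_2\rho^2$, and $\sum p_i^2\xi_i^21\{\xi_i>L\}=o(\rho^2)$.*
3. *The number of tall columns is $\lesssim n$, and each has exactly one spike.*
4. *Every column has at most $a$ spikes.*
5. *The sum of $\xi_i+\xi_i^2$ over contested rows is $\lesssim n\varepsilon$.*
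6. *$|I|\lesssim n\sqrt\varepsilon$, and $Q(t)\sim2\mu t$ uniformly for $\varepsilon^2\le t\le\sqrt\varepsilon$.*

*Proof.* Let $G(x)=\Pr(|A_{11}|>x)\sim(c/x)^a$. Then $\Pr(Hp_i>t)=(1-G(H/t))^{d-k}$. This tends to $e^{-t^a}$ for fixed $t$, and is at most $e^{-t^a/2}$ for $1\le t\le L$. A union bound gives part 1. The limit law has first and second moments $\Gamma_1$ and $\Gamma_2$. Part 2 follows from the weak law for uniformly integrable arrays, applied with $\min(Hp_i,L)$ in place of $Hp_i$.

The expected number of tall columns is $O(nL^{2a})$. The expected number of these having a second spike is $O(n^2L^{2a}B^{-a})=o(1)$, because $ab>2$. The expected number of columns with more than $a$ spikes is at most $d(nG(B))^{a}=o(1)$. This proves parts 3 and 4.

By the assumption on the density, the probability that row $i$ is contested and $H_i\ge H/L$ is $O(\tau d^2G(H/L)^2)=O(\tau L^{2a})$. Since $\xi$ is independent of $A$, part 5 follows.

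The bound on $|I|$ follows from its mean. Given $p$, the variable $Q(t)$ has mean $(2+o(1))\mu t$. The ratio of its variance to its squared mean is $O(1/(nt))=O(n^{-1/2})$. Apply Chebyshev's inequality on a geometric grid of ratio $1+1/L$, which has $O(L^2)$ points, and use the monotonicity of $Q$. $\square$

When part 1 holds, all the quantities in Lemma 1 are functions of $(S,\xi)$. From now on we condition on a pair $(S,\xi)$ satisfying the lemma. The entries of $W$ are then independent, and they vanish at the spikes. The other entries share a symmetric law bounded by $B$, with variance $1-o(1)$ and bounded fourth moment. By (T2),
$$\|Wv\|\lesssim\sqrt n\,\|v\|\quad\text{for all $v$ supported on tall columns.}\tag{4}$$

Let $C_i=\{j:|S_{ij}|\ge H_i/2\}$. Call the columns in $\bigcup_iC_i$ *near* and the others *far*. Near columns are tall, so each has a single spike and the sets $C_i$ are disjoint. By changing the signs of columns, assume that $S_{ij}>0$ for $j\in C_i$. Parts 1, 3 and 4 of Lemma 1 give
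$$\tfrac12\le p_iS_{ij}\le1\quad(j\in C_i),\qquad\sum_ip_i|S_{ij}|\le\tfrac12\quad(j\text{ far}).\tag{5}$$
Also $\beta^\circ_{j(i)}=p_i\xi_i$, so $\|\beta^\circ\|^2\sim\sigma^2\Gamma_2\rho^2$.

**Step 2: a corrected dual vector.** Define
$$g=W^Tp,\qquad q_i=\min_{j\in C_i}\frac{1-g_j}{S_{ij}},\qquad\theta=S^Tq+g,\qquad\zeta=W^T(q-p),$$
and let $\pi(i)$ be a column attaining the minimum. Note that $A^Tq=\theta+\zeta$.

By (T1) and a union bound, $\|g\|_\infty\le\eta$. Hence $|q_i-p_i|\le\eta p_i$, and by (5),
$$|\theta_j-(S^Tp)_j|\le2\eta\quad\text{for all }j.\tag{6}$$
Thus $|\theta_j|\le2/3$ for far columns. For near columns $0<\theta_j\le1$, where the upper bound comes from the definition of $q$, and $\theta_{\pi(i)}=1$. It follows that $p_iS_{i\pi(i)}\ge1-2\eta$, so $\pi(i)=j(i)$ unless row $i$ is contested.

The number $q_i$ depends on column $j$ of $W$ only if $j\in C_i$, and in that case $W_{ij}=0$. We may therefore apply (T1) to $\zeta_j$ conditionally on the other columns. Moreover, $Z$ is independent of $q$. These two facts give
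$$\|\zeta\|_\infty\lesssim\sqrt n\,\|q-p\|_\infty\lesssim\rho^2,\qquad\|Z^Tq\|\lesssim\sqrt k\,\rho.\tag{7}$$

Let $P(\beta)=\sum_j(|\beta_j|-\theta_j\beta_j)$, a sum of non-negative terms. Every interpolator satisfies the identity
$$\|w\|_1=\langle q,\xi\rangle+\|w_J^*+\delta\|_1+P(\beta)-\langle Z^Tq,\delta\rangle-\langle\zeta,\beta\rangle.\tag{8}$$
For any pair $(\delta,\beta)$ write $u=W\beta+Z\delta$. For an interpolator, $S\beta=\xi-u$. Define
$$R(u)=2\sum_ip_i(u_i-\xi_i)_+,$$
and let $R_I(u)\le R(u)$ be the same sum over $i\in I$.

**Lemma 2.** *Every interpolator has $P(\beta)\ge(1-4\eta)R(u)$. If in addition $\beta$ is supported on $\{\pi(1),\dots,\pi(n)\}$, then $P(\beta)\le R(u)/(1-2\eta)$.*

*Proof.* Since $(u_i-\xi_i)_+=((S\beta)_i)_-$, we have $R(u)\le\sum_jR_j$, where $R_j=2\sum_ip_i(S_{ij}\beta_j)_-$. For $j\in C_i$, (5) and (6) give
$$|\beta_j|-\theta_j\beta_j\ge2\theta_j(\beta_j)_-\ge(1-4\eta)R_j.$$
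For far $j$, the identity $2x_-=|x|-x$ gives
$$R_j\le\tfrac12|\beta_j|-(S^Tp)_j\beta_j\le|\beta_j|-\theta_j\beta_j.$$
Summing over $j$ proves the first claim. In the second case, $P(\beta)=2\sum_i(\beta_{\pi(i)})_-=2\sum_i(u_i-\xi_i)_+/S_{i\pi(i)}$. $\square$

**Step 3: a uniform quadratic approximation.** Let $\delta^\circ=w_J^\circ-w_J^*$, so that $\|\delta^\circ\|^2\le k\lambda^2=O(\varepsilon^2)$. Fix a constant $K$ with $\|\delta^\circ\|^2+\|\beta^\circ\|^2\le K^2\varepsilon^2/4$. Put $T=m\varepsilon^{1-\nu/2}$ and
$$\mathcal K=\{(\delta,\beta):\ \|\delta\|^2+\|\beta\|^2\le K^2\varepsilon^2,\ \ \|\beta-\beta^\circ\|_1\le T\}.$$

**Lemma 3.** *Uniformly on $\mathcal K$,*
$$\sum_ip_i|u_i|\lesssim m\varepsilon,\qquad R_I(u)=\mu(\|\delta\|^2+\|\beta\|^2)+o(m\varepsilon^2).$$

*Proof.* Up to a factor of 2, both sums have the form $\sum_{i\in I'}p_i\phi_i(u_i)$ with $\phi_i$ 1-Lipschitz. At the point $(0,\beta^\circ)$ such a sum has standard deviation at most $\|p\|\|\beta^\circ\|=O(\rho^2)$. Apply (T3) to the increments from this point. The supremum on the right side of (T3) is at most
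$$T\max_j\Big|\sum_{i\in I'}s_ip_iW_{ij}\Big|+K\varepsilon\Big\|\sum_{i\in I'}s_ip_iZ_i\Big\|,$$
where $Z_i$ is row $i$ of $Z$. Bound the first term by (T1) and the second by its second moment. By (3), the largest deviation of the sum from its mean is
$$\lesssim T\,\frac{\sqrt{|I'|}+B}H+\varepsilon\sqrt k\rho+\rho^2\lesssim T\,\frac{\sqrt{|I'|}+B}H+m\varepsilon^3.$$
For $I'=\{1,\dots,n\}$ this is $\lesssim m\varepsilon$. Together with $E|u_i|\le K\varepsilon$, this proves the first claim. For $I'=I$ the deviation is $\lesssim T\rho\varepsilon^\nu+m\varepsilon^3\lesssim m\varepsilon^{2+\nu/2}$.

It remains to compute $ER_I(u)$. Replace the zeros of $W$ at the spikes by independent draws from the common law of its other entries. By part 4 of Lemma 1, this changes the mean by at most $2a\|p\|_\infty\|\beta\|_1\lesssim m/H\le m\varepsilon^3$. After the replacement, all $u_i$ are distributed as one symmetric variable $U$, with
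$$EU^2=\|\delta\|^2+(1-o(1))\|\beta\|^2,\qquad EU^4=O(\varepsilon^4).$$
The mean becomes $E\psi(|U|)$, where
$$\psi(x)=\sum_{i\in I}p_i(x-\xi_i)_+=\int_0^xQ(\min\{t,\sqrt\varepsilon\})\,dt.$$
By part 6 of Lemma 1, $\psi(x)=(1+o(1))\mu x^2+O(m\varepsilon^4)$ for $x\le\sqrt\varepsilon$, and $\psi(x)=O(mx^2)$ for larger $x$. Finally, $E[U^2;|U|>\sqrt\varepsilon]\le EU^4/\varepsilon=O(\varepsilon^3)$. Hence $E\psi(|U|)=\mu EU^2+o(m\varepsilon^2)$. $\square$

**Step 4: a comparison interpolator.** The columns $\pi(1),\dots,\pi(n)$ of $A$ form a matrix $D+W_\pi$, where $D$ is diagonal with entries at least $H/(2L)$. By (4), its smallest singular value is at least $H/(3L)$. So there is an interpolator $w'=(\delta^\circ,\beta')$ with $\beta'$ supported on these columns.

Second moments give $\|\xi\|\lesssim\sqrt n$ and $\|Z\delta^\circ\|\lesssim\sqrt n\varepsilon$. Hence $\|\beta'\|\lesssim\rho$, and $u'=W\beta'+Z\delta^\circ$ satisfies $\|u'\|\lesssim\sqrt n\varepsilon$. Now $\beta'_{\pi(i)}=(\xi_i-u_i')/S_{i\pi(i)}$, and $\pi(i)=j(i)$ in uncontested rows. By part 5 of Lemma 1,
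$$\|\beta'-\beta^\circ\|_1\lesssim\frac{\|u'\|_1+n\varepsilon}H\lesssim m\varepsilon,\qquad\|\beta'-\beta^\circ\|^2\lesssim\frac{\|u'\|^2+n\varepsilon}{H^2}\lesssim\varepsilon^3.\tag{9}$$
In particular $w'\in\mathcal K$.

Write $u'=u^\circ+v$, where $u^\circ=W\beta^\circ+Z\delta^\circ$ and $v=W(\beta'-\beta^\circ)$. Then $E(u_i^\circ)^4=O(\varepsilon^4)$, and $\|v\|^2\lesssim n\varepsilon^3$ by (4) and (9). For $i\notin I$,
$$(u_i'-\xi_i)_+\le(u_i^\circ-\tfrac12\sqrt\varepsilon)_++(v_i-\tfrac12\sqrt\varepsilon)_+\le\frac{8(u_i^\circ)^4}{\varepsilon^{3/2}}+\frac{2v_i^2}{\sqrt\varepsilon}.$$
Therefore $R(u')-R_I(u')\lesssim m\varepsilon^{5/2}$. Lemmas 2 and 3 and (9) now give
$$P(\beta')\le\mu(\|\delta^\circ\|^2+\|\beta^\circ\|^2)+o(m\varepsilon^2).\tag{10}$$

**Step 5: localization.** We use the convexity argument familiar from the analysis of the Lasso with a Lipschitz loss [18]. Let $w=(\delta,\beta)\in\mathcal K$ be any interpolator with $\|w\|_1\le\|w'\|_1$. All bounds below are uniform in $w$.

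Apply (8) to $w$ and to $w'$. By (3) and (7), the last two terms of (8) differ between the two points by $\lesssim\sqrt k\rho\varepsilon+\rho^2T=o(m\varepsilon^2)$. Hence
$$\|w_J^*+\delta\|_1+P(\beta)\le\|w_J^*+\delta^\circ\|_1+P(\beta')+o(m\varepsilon^2).\tag{11}$$
Bound $P(\beta)$ below by Lemmas 2 and 3, and $P(\beta')$ above by (10). The function $\|w_J^*+\delta\|_1+\mu\|\delta\|^2$ is minimized at $\delta^\circ$, and it exceeds its minimum by at least $\mu\|\delta-\delta^\circ\|^2$. We obtain
$$\|\delta-\delta^\circ\|^2+\|\beta\|^2\le\|\beta^\circ\|^2+o(\varepsilon^2).$$
Splitting $\beta^\circ$ according to whether $\xi_i\le L$, and using part 2 of Lemma 1,
$$|\langle\beta-\beta^\circ,\beta^\circ\rangle|\le TL^2/H+O(\varepsilon)\,o(\rho)=o(\varepsilon^2).$$
The last two displays give
$$\|\delta-\delta^\circ\|^2+\|\beta-\beta^\circ\|^2=o(\varepsilon^2).\tag{12}$$

Next we bound $\|\beta-\beta^\circ\|_1$. By (10), (11) and $\sqrt k\le m\varepsilon$, we have $P(\beta)=O(m\varepsilon^2)$. The coordinates of $\beta$ are controlled as follows.

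- The far columns carry $\ell_1$ mass at most $3P(\beta)$.
- The negative coordinates on near columns carry mass at most $P(\beta)$.
- In an uncontested row, each $j\in C_i\setminus\{j(i)\}$ has $\theta_j\le1-\tau/2$ by (6). These columns carry mass at most $2P(\beta)/\tau\lesssim m\varepsilon$.
- In any row, multiplying $(S\beta)_i=\xi_i-u_i$ by $p_i$ and using (5) gives
$$\tfrac12\sum_{j\in C_i}(\beta_j)_+\le p_i\xi_i+p_i|u_i|+\sum_{j\in C_i}(\beta_j)_-+\sum_{j\text{ far}}p_i|S_{ij}||\beta_j|.$$
Summed over contested rows, the right side is $\lesssim m\varepsilon$, by Lemmas 1 and 3 and the first two items.

So the columns outside $\{j(1),\dots,j(n)\}$ carry total mass $\lesssim m\varepsilon$. For the remaining columns,
$$\beta_{j(i)}-\beta^\circ_{j(i)}=-p_iu_i-\sum_{j\ne j(i)}p_iS_{ij}\beta_j.$$
Summing absolute values over $i$, and using (5) and Lemma 3, we get
$$\|\beta-\beta^\circ\|_1\lesssim m\varepsilon,\quad\text{so}\quad\|\beta-\beta^\circ\|_1=o(T).\tag{13}$$

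By (12) and (13), $w$ lies in the interior of $\mathcal K$. Every point of the segment from $w'$ to $\hat w$ is an interpolator with $\ell_1$ norm at most $\|w'\|_1$. The segment starts in $\mathcal K$ and cannot meet its boundary, so $\hat w\in\mathcal K$. Thus (12) holds for $\hat w$, which is the first assertion. Formula (2) follows from $\|\beta^\circ\|^2\sim\sigma^2\Gamma_2\rho^2$ and $\|\delta^\circ\|^2=\sum_{j\in J}\min\{(w_j^*)^2,\lambda^2\}$. $\square$

### Proof of Proposition 2

(a) Let $H'=H+\sqrt{n/L}$ and $\alpha_i=\operatorname{sign}(\xi_i)1\{H_i\le H'\}$. Since $\Pr(H_i\le H')\ge e^{-1}-o(1)$, we have $\langle\alpha,\xi\rangle\ge nE|\xi_1|/3$ with probability tending to one.

Given $\alpha$, the entries of $A$ in rows with $\alpha_i\neq0$ are independent, symmetric and bounded by $H'$, with variance at most one. By (T1), $\|A^T\alpha\|_\infty=O(\sqrt{nL}+HL)$. By Markov's inequality, $\|Z^T\alpha\|\le\sqrt{knL}\le n\sqrt L$. Write $\hat w=(\hat\delta,\hat\beta)$. Since $\hat\beta$ has at most $n$ non-zero entries,
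$$\langle\alpha,\xi\rangle=\langle A^T\alpha,\hat\beta\rangle+\langle Z^T\alpha,\hat\delta\rangle\le O\big(n\sqrt L+\sqrt nHL\big)\,\|\hat w-w^*\|.$$
This proves (a).

(b) Parts 1 and 3 of Lemma 1 and the bound (4) do not use an upper bound on $H$. As in Step 4, the columns $j(1),\dots,j(n)$ therefore form a matrix whose smallest singular value is at least $H/(3L)$.

By linear programming duality there is an $\alpha$ with $\|X^T\alpha\|_\infty\le1$ and $|(X^T\alpha)_j|=1$ whenever $\hat w_j\ne0$. The first property gives $\|\alpha\|\le3L\sqrt n/H$. By Chebyshev's inequality and $k\le n$, every column of $Z$ has norm at most $\sqrt{nL}$ with probability tending to one. Hence $\|Z^T\alpha\|_\infty\le3L^{3/2}n/H<1$, and $\hat w_J=0$. $\square$

### Proof of Proposition 4

By scaling take $\sigma=1$. Put $t_0=(k/n)^{1/4}/4$, so that $\sqrt k=16\sqrt n\,t_0^2$. Let $v=\operatorname{sign}(w_J^*)/\sqrt k$ and $x=Zv$, and define the seminorm
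$$F(z)=\min\{\|\beta\|_1:\ A\beta+Z\delta=z,\ \delta\perp v\}.$$
It depends only on $A$ and $Z(I-vv^T)$, and we condition on these. Then $\xi$ and $x$ are independent standard Gaussian vectors. Let $M=EF(\xi)$, and define the convex function $\varphi(t)=F(\xi+tx)$.

Suppose that $\|\hat w-w^*\|<t_0$. Then $\hat w_J$ and $w_J^*$ have the same signs, so near $\hat w$ the objective in (1) equals $\|w^*\|_1+\sqrt k\langle v,\delta\rangle+\|\beta\|_1$. By convexity, $\hat w$ minimizes this function over all interpolators. Hence $\hat t=-\langle v,\hat\delta\rangle$ minimizes $\varphi(t)-\sqrt k\,t$, and $\varphi(\hat t)=\|\hat\beta\|_1\le\sqrt n\|\hat\beta\|$. So the following event occurs:
$$\mathcal E_+=\{\text{some $t$ with $|t|<t_0$ has }\sqrt k\in\partial\varphi(t)\text{ and }\varphi(t)<\sqrt n\,t_0\}.$$
It suffices to show that $\Pr(\mathcal E_+)\le11/12+4t_0$.

*Case 1: $M\le\sqrt k/(4t_0)$.* Let $\mathcal E_-$ be the event $\mathcal E_+$ with $x$ replaced by $-x$. The two events have the same probability. The variable
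$$D=\tfrac12\big(\varphi(2t_0)+\varphi(-2t_0)\big)-\varphi(0)=\tfrac12\int_0^{2t_0}\big(\varphi'(t)-\varphi'(-t)\big)\,dt$$
has a non-negative integrand. Since $\xi+tx$ has the law of $\sqrt{1+t^2}\,\xi$,
$$ED=\Big(\sqrt{1+4t_0^2}-1\Big)M\le2t_0^2M\le\tfrac12\sqrt k\,t_0.$$
On $\mathcal E_+\cap\mathcal E_-$ the integrand is at least $2\sqrt k$ for $t>t_0$, so $D\ge\sqrt k\,t_0$. Markov's inequality gives $\Pr(\mathcal E_+\cap\mathcal E_-)\le1/2$, and therefore $\Pr(\mathcal E_+)\le3/4$.

*Case 2: $M>\sqrt k/(4t_0)=4\sqrt n\,t_0$.* Any vector $\alpha$ with $\langle\alpha,\cdot\rangle\le F$ has $\|\alpha\|\sqrt{2/\pi}=E|\langle\alpha,\xi\rangle|\le M$. So $F$ is Lipschitz with constant $M\sqrt{\pi/2}$. The Gaussian Poincaré inequality gives $EF(\xi)^2\le(1+\pi/2)M^2\le3M^2$. By the Paley–Zygmund inequality, $\Pr(F(\xi)\ge M/2)\ge1/12$. By Markov's inequality, $\Pr(t_0F(x)>M/4)\le4t_0$. Thus, with probability at least $1/12-4t_0$,
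$$\varphi(t)\ge F(\xi)-t_0F(x)\ge M/4>\sqrt n\,t_0\quad\text{for all }|t|<t_0,$$
and $\mathcal E_+$ fails. $\square$
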